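# A SHORT CONVERGENCE PROOF FOR A DAI-LIAO TYPE OF THREE-TERM CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deng, Lv and Wan proved that their three-term conjugate gradient algorithm, with a modified Armijo-type backtracking line search, satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. This paper gives a short, self-contained proof of that theorem. If the gradients stayed away from zero, a subsequence of the search directions would tend to a steepest descent direction. By continuity, one fixed step size would then be acceptable infinitely often, which is impossible because the steps tend to zero. The proof needs no uniform bound on the directions, no analysis of rejected trial steps and no Zoutendijk condition. It also dispenses with the Lipschitz assumption: a continuously differentiable objective with a bounded initial level set is enough.

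**Key words:** *unconstrained optimization, three-term conjugate gradient method, global convergence, Armijo-type line search, automatic restart*

**Mathematics Subject Classification:** *90C30, 90C26, 65K05*

## 1 Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for large optimization problems. Their analysis on nonconvex functions is delicate, because each search direction depends on all the earlier ones and may be much longer than the gradient.

Three-term methods add a correction that guarantees descent for any step size. Zhang, Zhou and Li [10] proved global convergence of such a modification of the Polak-Ribière-Polyak (PRP) method under an Armijo-type line search. Related results for other line searches can be found in [6, 11]. Deng, Lv and Wan [2] proposed a three-term algorithm of Dai-Liao type, called DLTTCG. Their main result [2, Theorem 3.9] is that its gradients satisfy $\liminf_{k\to\infty}\|g_k\|=0$, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. The proofs in [2] and [10] both bound the whole sequence of directions, and then use the Lipschitz constant to keep the line search from returning very small step sizes.

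In this paper, we prove the theorem of [2] without either of these steps, assuming only that the objective is continuously differentiable and that the initial level set is bounded. Two classical ideas are involved. The first is that PRP-like methods restart themselves after a short step, as noted by Powell [8] and formalized in Property (∗) of Gilbert and Nocedal [4]. The second is that a descent test which holds strictly at a point also holds nearby, as in the convergence theories of Zangwill [9] and Polak [7]. We connect the two by looking only at the iterations where the length of the direction is not cut by more than half. On these iterations, a single estimate turns the method into steepest descent in the limit.

Section 2 recalls the search direction. Section 3 states the algorithm and contains the whole proof. Section 4 compares the proof with the earlier ones, and Section 5 concludes.

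## 2 The Three-Term Conjugate Gradient Method

We study the problem

$$\min f(x),\quad x\in\mathbb{R}^n, \tag{2.1}$$

for a continuously differentiable $f:\mathbb{R}^n\to\mathbb{R}$ with gradient $g$. The norm $\|\cdot\|$ is Euclidean. For iterates $x_{k+1}=x_k+\alpha_kd_k$, write

$$g_k=g(x_k),\qquad s_k=\alpha_kd_k,\qquad y_k=g_{k+1}-g_k,\qquad w_k=y_k-s_k .$$

A classical conjugate gradient method takes $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$. Dai and Liao [1] chose $\beta_k=g_{k+1}^T(y_k-ts_k)/d_k^Ty_k$, where $t$ is a parameter. The three-term method of [10] uses

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)\,d_k-(g_{k+1}^Td_k)\,y_k}{\|g_k\|^2}. \tag{2.2}$$

The method of [2] has the same form, with the Dai-Liao vector $w_k$ in place of $y_k$ and with another denominator. Formulas (2.14)–(2.16) of [2] combine into

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Tw_k)\,d_k-(g_{k+1}^Td_k)\,w_k}{|d_k^T\overline{y_k}|+\mu\|g_{k+1}\|^2}, \tag{2.3}$$

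where $\mu>0$ and $\overline{y_k}=\left(I-g_{k+1}g_{k+1}^T/\|g_{k+1}\|^2\right)y_k$. All we shall use about the denominator is that it is at least $\mu\|g_{k+1}\|^2$.

## 3 The Algorithm and its Convergence

We first fix the line search and the algorithm, and then prove convergence.

### 3.1 Statement of the algorithm

Let $\delta_1,\rho\in(0,1)$ and $\delta_2>0$. We call $\alpha>0$ *acceptable at* $(x,d)$ if

$$f(x+\alpha d)<f(x)+\delta_1\alpha\, g(x)^Td-\delta_2\alpha^2\|d\|^2. \tag{3.1}$$

**Algorithm 3.1** (DLTTCG [2]).

**Step 1.** Choose $x_0\in\mathbb{R}^n$. If $g_0=0$, stop. Otherwise put $d_0=-g_0$ and $k=0$.

**Step 2.** Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that is acceptable at $(x_k,d_k)$.

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$. If $g_{k+1}=0$, stop.

**Step 4.** Compute $d_{k+1}$ from (2.3), increase $k$ by one and go to Step 2.

In [2], the iteration is stopped once $\|g_k\|_\infty$ falls below a positive tolerance. This only truncates the sequence above, and Theorem 3.5 shows that such a test is met after finitely many iterations. The backtracking rule in Step 2 and the restriction $\delta_1<1$ are implicit in [2]; Remark 3.6 shows that they cannot simply be omitted.

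### 3.2 Global convergence

Besides continuous differentiability of $f$, we make one assumption.

**Assumption 3.2.** The set $\Omega=\{x\in\mathbb{R}^n : f(x)\le f(x_0)\}$ is bounded, and hence compact.

We begin with one fact about the line search and one about the direction.

**Proposition 3.3.** *If $g(\bar x)^T\bar d<0$, then there is an integer $j\ge0$ such that $\rho^j$ is acceptable at every $(x,d)$ in some neighborhood of $(\bar x,\bar d)$.*

*Proof.* At $(\bar x,\bar d)$, the left side of (3.1) minus the right side equals $(1-\delta_1)\alpha\,g(\bar x)^T\bar d+o(\alpha)$ as $\alpha\downarrow0$. It is therefore negative for some $\alpha=\rho^j$. For this fixed $\alpha$ the difference is continuous in $(x,d)$, so it stays negative nearby. □

**Lemma 3.4.** *The directions of Algorithm 3.1 satisfy $g_k^Td_k=-\|g_k\|^2$, and hence $\|d_k\|\ge\|g_k\|$. Moreover,*

$$\|d_{k+1}+g_{k+1}\|\le\frac{2\|w_k\|}{\mu\|g_{k+1}\|}\,\|d_k\|. \tag{3.2}$$

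*Proof.* We have $d_0=-g_0$, and the numerator in (2.3) is orthogonal to $g_{k+1}$. This gives the identity, and the Cauchy-Schwarz inequality gives $\|d_k\|\ge\|g_k\|$. The numerator in (2.3) has norm at most $2\|g_{k+1}\|\|w_k\|\|d_k\|$, and the denominator is at least $\mu\|g_{k+1}\|^2$. This gives (3.2). □

In particular, Step 2 is well defined at every iteration. We can now prove the main result.

**Theorem 3.5.** *Let $f$ be continuously differentiable, and let Assumption 3.2 hold. Then Algorithm 3.1 either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*Proof.* Otherwise the sequence is infinite and there is an $\varepsilon>0$ with $\|d_k\|\ge\|g_k\|\ge\varepsilon$ for all $k$. By (3.1) and Lemma 3.4,

$$\delta_2\|s_k\|^2\le f(x_k)-f(x_{k+1}).$$

Thus the iterates stay in the compact set $\Omega$, the values $f(x_k)$ decrease to a finite limit, and $s_k\to0$.

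Since $\|d_k\|\ge\varepsilon$, we cannot have $\|d_{k+1}\|<\frac12\|d_k\|$ for all large $k$. So there is an infinite index set $K$ with

$$\|d_k\|\le2\|d_{k+1}\|,\qquad k\in K. \tag{3.3}$$

Passing to an infinite subset, we may assume that $x_k\to\bar x$ along $K$. All limits below are taken along $K$. Since $s_k\to0$, also $x_{k+1}\to\bar x$. Hence $g_k$ and $g_{k+1}$ both tend to $\bar g=g(\bar x)\ne0$, and $\eta_k:=4\|w_k\|/(\mu\varepsilon)\to0$. By (3.2) and (3.3),

$$\|d_{k+1}+g_{k+1}\|\le\eta_k\|d_{k+1}\|\le\eta_k\|d_{k+1}+g_{k+1}\|+\eta_k\|g_{k+1}\|.$$

Therefore $(1-\eta_k)\|d_{k+1}+g_{k+1}\|\le\eta_k\|g_{k+1}\|\to0$, and so $(x_{k+1},d_{k+1})\to(\bar x,-\bar g)$.

By Proposition 3.3 applied at $(\bar x,-\bar g)$, one fixed $\rho^j$ is acceptable at $(x_{k+1},d_{k+1})$ for all large $k\in K$. For these $k$, Step 2 gives $\alpha_{k+1}\ge\rho^j$, so that $\|s_{k+1}\|\ge\rho^j\varepsilon$. This contradicts $s_k\to0$. □

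**Remark 3.6.** Take $n=1$, $f(x)=x^2/2$ and $x_0\ne0$. Then $d_k=-x_k$, and (3.1) reads $\alpha(\frac12+\delta_2)<1-\delta_1$. If $\delta_1\ge1$, no step size is acceptable. If $\delta_1<1$ but arbitrary acceptable step sizes were allowed, one could choose summable $\alpha_k\in(0,1)$, and $g_k=x_0\prod_{i<k}(1-\alpha_i)$ would have a nonzero limit. This explains the conventions of Section 3.1. On the other hand, the proof is unchanged if Step 2 tests (3.1) with "$\le$", since a step size that passes the strict test also passes the weak one.

## 4 Comparison with Earlier Proofs

Theorem 3.5 contains [2, Theorem 3.9], which has the same conclusion and assumes in addition that $g$ is Lipschitz continuous near $\Omega$. The extension is proper. For example, $f(x)=\sum_i|x_i|^{3/2}$ satisfies our hypotheses, but its gradient is not Lipschitz continuous near $0\in\Omega$.

Table 1 lists the ingredients of three proofs. The argument of [10] concerns the direction (2.2). We include it because it carries over to (2.3) and is the shortest earlier route to the theorem that we know.

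**Table 1: Ingredients of the convergence proofs**

| Ingredient | Proof in [2] | Proof in [10] | This paper |
|---|---|---|---|
| Termination of backtracking, descent identity, $s_k\to0$ | used | used | used |
| One-step estimate of the direction | used | used | used |
| Iteration of that estimate to bound all directions | Lemma 3.7 | used | not used |
| Quantitative estimate of the backtracking step size | referred to [3] | mean value theorem at a rejected step | not used |
| Zoutendijk condition [12] | Lemma 3.8 | not used | not used |
| Lipschitz continuity of $g$ | used | used | not used |
| Continuity of the test (3.1) at one limit point | not used | not used | used |

The first two rows are not new. The identity in Lemma 3.4 is [2, Lemma 3.5], and (3.2) is a form of the estimate that starts the proof of [2, Lemma 3.7]. Both have counterparts in [10].

The saving comes from the choice of indices in (3.3). It puts $d_{k+1}$ on both sides of (3.2), so there is no recursion to solve. It also identifies the limit of the directions along a subsequence. The line search then has to be examined at just one pair $(\bar x,-\bar g)$, where the computation showing that backtracking terminates is all that is needed.

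The same proof applies to the direction (2.2) of [10]: one takes $\eta_k=4\|g_{k+1}\|\|y_k\|/\varepsilon^2$, and $\delta_1=0$ is allowed as well. Convergence without a Lipschitz gradient was obtained for a different conjugate gradient method by Li, Ni and Zhang [5]. They truncate $\beta_k$ to enforce an angle condition and use Wolfe steps, whereas Theorem 3.5 requires no change to the algorithm of [2].

## 5 Conclusions

For a continuously differentiable objective with a bounded initial level set, we have shown that the algorithm of Deng, Lv and Wan either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. This recovers their theorem in full and removes its Lipschitz hypothesis.

The proof consists of one estimate of the search direction, one choice of subsequence and the continuity of the line search test. Like the original theorem, the result gives no rate and does not assert that the whole gradient sequence tends to zero.

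## References

[1] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Applied Mathematics and Optimization* 43 (2001) 87–101.

[2] S.H. Deng, J. Lv and Z. Wan, A new Dai-Liao type of conjugate gradient algorithm for unconstrained optimization problems, *Pacific Journal of Optimization* 15 (2019) 237–248.

[3] S.H. Deng, Z. Wan and X.H. Chen, An improved spectral conjugate gradient algorithm for nonconvex unconstrained optimization problems, *Journal of Optimization Theory and Applications* 157 (2013) 820–842.

[4] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM Journal on Optimization* 2 (1992) 21–42.

[5] B. Li, T. Ni and Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930, 2022.

[6] L. Li and W. Zhou, On the convergence properties of the modified Polak-Ribière-Polyak method with the standard Armijo line search, *ANZIAM Journal* 55 (2014) E79–E89.

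[7] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[8] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Mathematical Programming* 12 (1977) 241–254.

[9] W.I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, 1969.

[10] L. Zhang, W. Zhou and D.H. Li, A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence, *IMA Journal of Numerical Analysis* 26 (2006) 629–640.

[11] W. Zhou, A short note on the global convergence of the unmodified PRP method, *Optimization Letters* 7 (2013) 1367–1372.

[12] G. Zoutendijk, Nonlinear programming, computational methods, in: *Integer and Nonlinear Programming*, J. Abadie (ed.), North-Holland, Amsterdam, 1970, pp. 37–86.
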